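\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\aRS}{\alpha_{\mathrm{RS}}}

\title{A Short Proof of the Replica-Symmetric Capacity Bound for Fully Connected Two-Layer Networks with Weakly Correlated Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage capacity measures how many randomly labeled patterns a classifier can fit per weight.
Using the replica method, Nishiyama and Ohzeki found that it stays finite for infinitely wide fully connected two-layer networks, and they gave a replica-symmetric formula for it.
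Their calculation assumes that the $K$ hidden weight vectors have mutual overlaps $O(1/K)$.
Under this assumption, we give a short replica-free proof that their formula is an upper bound on the capacity.
For every non-affine activation in their class, the free entropy above this bound tends to $-\infty$ with the width.
If the derivative of the activation grows at most linearly, there is no solution with such overlaps at all.
The proof replaces the network by a Gaussian field and applies Gordon's inequality.
We also show that the bound is not attained unless the activation is a quadratic polynomial, and that without the overlap assumption the capacity of ReLU networks at zero margin diverges.
The exact capacity is not determined here.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

How many random labels can a neural network fit?
Gardner \cite{gardner} approached this question through the volume of the set of weights that fit the data.
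The \emph{storage capacity} is the number of patterns per weight at which the normalized logarithm of this volume, the free entropy, becomes $-\infty$.

Nishiyama and Ohzeki \cite{NO} applied this approach to the fully connected committee machine (FCM) with a generic activation $g$.
Their main result is that the capacity is finite at infinite width.
Its replica-symmetric (RS) value at margin $\kappa$ is
\begin{equation}\label{eq:RS}
\aRS=\frac{\ev{g'^2}-\ev{g'}^2}{\E\bigl(\kappa+\sqrt{\sigma^2-\ev{g'}^2}\,z\bigr)_+^2}\,.
\end{equation}
Here $z$ is standard normal, $\ev{\cdot}$ is the standard Gaussian average, and $\sigma^2=\ev{g^2}-\ev{g}^2$.
They attribute the terms $\ev{g'}^2$ to negative correlations between hidden units, called \emph{division of labor}.
Their derivation is heuristic: it continues the number of replicas to zero and solves saddle-point equations for seven order parameters.
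It also assumes that distinct hidden units have overlaps $O(1/K)$, where $K$ is the width.

We keep the overlap assumption, dispense with the other steps, and prove that the capacity is at most $\aRS$.
Each part of \eqref{eq:RS} then has a direct meaning.
The denominator is the least possible expected loss of a fixed network.
The numerator bounds how far a single neuron can adapt to Gaussian noise.

Our theorem is an upper bound, and it is restricted to small overlaps.
We show that both features are necessary.
We prove no lower bound on the capacity under the overlap assumption.
The one-step replica symmetry breaking (1-RSB) capacity and the phase transition of \cite{NO} remain predictions, although we shorten their derivation.

\subsection{Related works}

Division of labor was found for sign activations in \cite{BHS,EKTVZ}.
Tree-like committee machines with other activations were studied by the replica method in \cite{BMZ,ZP}, and with full replica symmetry breaking in \cite{AMZ}.

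The use of Gordon's inequality \cite{gordon} to turn RS capacities into rigorous upper bounds is due to Stojnic, for the perceptron \cite{S13} and for tree-like machines \cite{S24}.
In a tree-like machine the hidden units read independent inputs, which is not the case in an FCM.
For fully connected networks, Montanari and Zhou \cite{MZ} proved a bound of order $\kappa^{-2}$ per weight for Lipschitz activations and positive margin.
It needs no overlap assumption, but it does not give \eqref{eq:RS} or cover $\kappa=0$.

Montanari and Urbani \cite{MU} replaced a two-layer network by a Gaussian field with the same covariance, as an approximation in their study of training dynamics.
We justify this replacement for the free entropy in our setting.
To do so we exchange one pattern at a time, as in the universality proofs of \cite{HL,MS}, and approximate the logarithm by polynomials, as is common in spin glass theory \cite{panchenko}.

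\subsection{Organization of this paper}

Section \ref{sec:main} states and proves the capacity bound.
Section \ref{sec:replica} revisits the replica calculation, and Section \ref{sec:discussion} summarizes.
Appendix \ref{app:net} passes from small volume to the absence of solutions.
Section \ref{sec:replica} and the rest of the appendix are not used in the proof of the main theorem.

\section{Gaussian Comparison Analysis}\label{sec:main}

\subsection{Setup}

Let $K$ be even, and let half of the output weights $v_1,\dots,v_K$ equal $+1$ and half equal $-1$.
For unit vectors $W=(w_1,\dots,w_K)$ in $\R^N$, put
\[
s(x;W)=\frac1{\sqrt K}\sum_{k=1}^K v_k\,g(w_k\cdot x)\,.
\]
The data are $P=\lfloor\alpha NK\rfloor$ inputs $x^\mu\sim\mathsf N(0,I_N)$ and uniform labels $y^\mu=\pm1$, all independent.
We call $W$ a \emph{solution} if $y^\mu s(x^\mu;W)\ge\kappa$ for every $\mu$.
This is the model of \cite{NO}, with weights and inputs rescaled.
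``With high probability'' (w.h.p.) refers to $N\to\infty$ at fixed $K$.

As in \cite{NO}, $g$ is weakly differentiable with $\ev{g'^2}<\infty$.
We take its continuous version and exclude affine $g$, for which \eqref{eq:RS} degenerates.
Let $a_j$ be the coefficients of $g$ in the orthonormal Hermite basis, so that $a_1=\ev{g'}$, and set
\[
\xi(q)=\sum_{j\ge2}a_j^2q^j,\qquad\text{so that}\qquad
\xi(1)=\sigma^2-\ev{g'}^2,\quad \xi'(1)=\ev{g'^2}-\ev{g'}^2 .
\]
Division of labor is measured by
\[
\bar c(W)=\frac1K\sum_{k\ne l}v_kv_l\,w_k\cdot w_l=|\bar w|^2-1\ge-1,
\qquad \bar w=\frac1{\sqrt K}\sum_kv_kw_k\,.
\]
For constants $L\ge0$ and $-1\le b\le L$, we consider the set of networks
\[
\cW=\{W:\ |w_k\cdot w_l|\le L/K\text{ for all }k\neq l,\quad \bar c(W)\ge b\}\,,
\]
which we may assume nonempty.
The first condition is the overlap assumption of \cite[Appendix A.2]{NO}, without the requirement made there that all signed overlaps be equal.
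The second is vacuous for $b=-1$.
The Gardner volume $Z$ is the fraction of the product of spheres occupied by solutions in $\cW$.

Write $\Lambda=1+L$.
On $\cW$, the Gram matrix of the $w_k$ has absolute row sums at most $\Lambda$, and hence norm at most $\Lambda$.
The output is centered because $\sum_kv_k=0$, and the Hermite expansion gives its covariance:
\begin{equation}\label{eq:cov}
C(W,W')=\E\,s(x;W)s(x;W')=a_1^2\,\bar w\cdot\bar w'+\frac1K\sum_{k,l}v_kv_l\,\xi(w_k\cdot w_l')\,.
\end{equation}
Since $|\xi(q)|\le\xi(1)q^2$, the variance $\rho(W)^2=C(W,W)$ satisfies, uniformly on $\cW$,
\begin{equation}\label{eq:var}
\rho(W)^2=\sigma^2+a_1^2\,\bar c(W)+O(1/K),\qquad \rho(W)^2\le\Lambda\sigma^2 .
\end{equation}

\subsection{Storage capacity}

\begin{theorem}\label{thm:main}
In the setting above, let $\kappa\in\R$ and suppose that
\[
\alpha>\alpha_*(b):=\frac{\ev{g'^2}-\ev{g'}^2}{\E\bigl(\kappa+\sqrt{\sigma^2+b\ev{g'}^2}\,z\bigr)_+^2}\,.
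\]
\begin{enumerate}
\item[(i)] For every $B>0$ and all sufficiently large $K$, w.h.p.\ $Z\le e^{-BNK}$.
\item[(ii)] If also $|g'(t)|\le C_0(1+|t|)$ for a constant $C_0$, then for all sufficiently large $K$, w.h.p.\ $\cW$ contains no solution.
\end{enumerate}
\end{theorem}

Since $\alpha_*(-1)=\aRS$, the infinite-width capacity under the overlap assumption is finite and at most $\aRS$, whatever the value of $L$.
Part (i) says this for the capacity defined through the free entropy, as in \cite{NO}.
Part (ii) covers their three examples: ReLU, erf and $t^2$.

The theorem also shows that division of labor is forced.
The function $t\mapsto\E(\kappa+tz)_+^2$ has derivative $2t\,\Prob(\kappa+tz>0)>0$ for $t>0$.
Thus $\alpha_*(b)$ is strictly decreasing when $\ev{g'}\neq0$, and it equals $\aRS$ only at $b=-1$.
For example, with ReLU, $\kappa=0$, $\alpha>\alpha_*(0)=\pi/(\pi-1)$ and $K$ large, w.h.p.\ every solution obeying the overlap assumption has $\bar c<0$.

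\subsection{Proof of the capacity bound}

\subsubsection{The Gaussian field}

Let $G$ be a centered Gaussian field on the unit sphere with covariance $\xi(w\cdot w')$, and let $\zeta\sim\mathsf N(0,I_N)$ be independent of it.
Then
\[
S(W)=a_1\,\zeta\cdot\bar w+\frac1{\sqrt K}\sum_kv_kG(w_k)
\]
is a Gaussian field with covariance \eqref{eq:cov}.
From $1-q^j\le j(1-q)$ we get
\begin{equation}\label{eq:incr}
\E\bigl(G(w)-G(w')\bigr)^2\le\xi'(1)\,|w-w'|^2 .
\end{equation}
So $G$ has a continuous version, and its increments are dominated by those of $\sqrt{\xi'(1)}\,\zeta\cdot w$.
The Sudakov--Fernique inequality \cite{vershynin} says that a centered Gaussian field with smaller mean square increments has a smaller expected maximum.
Hence $\E\max(\pm G)\le\sqrt{\xi'(1)N}$, and maximizing each term of $S$ separately gives
\begin{equation}\label{eq:width}
\E\max_{\cW}(\pm S)\le\sqrt{\xi'(1)NK}+|a_1|\sqrt{\Lambda N}\,.
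\end{equation}
The linear part of $g$ is negligible here because it sees only the single vector $\bar w$.
This explains the subtraction of $\ev{g'}^2$ in the numerator of \eqref{eq:RS}.

\subsubsection{Replacing one pattern}

We use the second order Poincar\'e inequality \cite[Theorem 2.2]{chatterjee}.
For a $C^2$ function $T$ of a standard Gaussian vector, it bounds the total variation distance from $T$ to the normal law with the same mean and variance by
$2\sqrt5\,\sup|\nabla T|\,\sup\|\nabla^2T\|_{\mathrm{op}}/\var T$.

\begin{lemma}\label{lem:swap}
Let $\phi$ be bounded and continuous, and let $(x,y)$ be one pattern.
As $K\to\infty$,
\[
\E\log\int e^{\phi(ys(x;W))}\,\nu(dW)-\E\log\int e^{\phi(S(W))}\,\nu(dW)\longrightarrow0\,,
\]
uniformly in $N$ and in the probability measure $\nu$ on $\cW$.
\end{lemma}

\begin{proof}
Both integrals lie in a fixed compact subinterval of $(0,\infty)$, on which $\log$ is a uniform limit of polynomials.
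So it suffices to compare their $n$th moments for each fixed $n$.
Expand the $n$th power and pass to subsequences along which the covariances converge.
It then suffices to show that $(s(x;W^a))_{a\le n}$ is asymptotically Gaussian for arbitrary sequences $N$ and $W^1,\dots,W^n\in\cW$.
The limit is centered, so the factor $y$ does not change it.

By the Cram\'er--Wold theorem, we need only consider $T=\sum_at_as(x;W^a)$ with fixed $t_a$.
If $g$ is smooth with compact support, the bound on the Gram matrix gives
\[
|\nabla_x s|\le\sqrt\Lambda\,\|g'\|_\infty,\qquad
\|\nabla_x^2s\|_{\mathrm{op}}=\Bigl\|\frac1{\sqrt K}\sum_kv_kg''(w_k\cdot x)\,w_kw_k^{\mathsf T}\Bigr\|_{\mathrm{op}}\le\frac{\Lambda\|g''\|_\infty}{\sqrt K}\,.
\]
Thus $T$ is asymptotically normal, the case $\var T\to0$ being trivial.
Such functions are dense in Gaussian $L^2$.
By the second bound in \eqref{eq:var}, applied to $g-\tilde g$, replacing $g$ by $\tilde g$ changes $s$ by at most $\sqrt{\Lambda\ev{(g-\tilde g)^2}}$ in $L^2$.
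This gives the general case.
\end{proof}

\subsubsection{Comparison inequality}

Gordon's inequality \cite{gordon} concerns finite centered Gaussian arrays with $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$, and with equality when $i=i'$.
It gives $\E\min_i\max_j(X_{ij}+c_{ij})\ge\E\min_i\max_j(Y_{ij}+c_{ij})$ for any constants $c_{ij}$.
The next lemma is a standard consequence.

\begin{lemma}\label{lem:gordon}
Let $\mathbf S=(S^1,\dots,S^P)$ consist of independent copies of $S$, let $\mathbf z\sim\mathsf N(0,I_P)$, and let $F:\R^P\to\R$ be $1$-Lipschitz.
Then
\[
\E\min_{\cW}F(\mathbf S(W))\ge\E\min_{\cW}F(\rho(W)\mathbf z)-\E\max_{\cW}(-S)-\sigma\sqrt\Lambda\,.
\]
\end{lemma}

\begin{proof}
We have $F(h)=\min_{t\in\R^P}\max_{|u|=1}\{u\cdot h+F(t)-u\cdot t\}$.
Take $i=(W,t)$, $j=u$, $c_{ij}=F(t)-u\cdot t$, and
\[
X_{ij}=u\cdot\mathbf S(W)+\rho(W)z,\qquad Y_{ij}=\rho(W)\,u\cdot\mathbf z+S(W)\,,
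\]
with $\mathbf S,S,\mathbf z,z$ independent.
The difference of the covariances is $(\rho(W)\rho(W')-C(W,W'))(1-u\cdot u')$, which is nonnegative and vanishes for $W=W'$.
Apply Gordon's inequality to finite index sets, and let them increase to dense sets, first in $j$ and then in $i$.
This gives
\[
\E\min_{\cW}\{F(\mathbf S(W))+\rho(W)z\}\ge\E\min_{\cW}\{F(\rho(W)\mathbf z)+S(W)\}\,.
\]
The claim follows since $\rho\le\sigma\sqrt\Lambda$.
\end{proof}

\subsubsection{The free entropy}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Since $\alpha>\alpha_*(b)$, we have $\E(\kappa-tz)_+^2>\xi'(1)/\alpha$ on an interval $I=[t_0,\sigma\sqrt\Lambda]$ with $0<t_0<\sqrt{\sigma^2+a_1^2b}$.
By \eqref{eq:var}, $\rho(W)\in I$ on $\cW$ when $K$ is large.
By Dini's theorem there are $M,\delta>0$ such that the truncated loss $\ell(h)=\min\{(\kappa-h)_+,M\}^2$ satisfies
\[
\sqrt{\E\,\ell(tz)}\ge\sqrt{\xi'(1)/\alpha}+2\delta\qquad(t\in I)\,.
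\]
The function $F(h)=(\sum_\mu\ell(h_\mu))^{1/2}$ is $1$-Lipschitz and at most $M\sqrt P$.
By the law of large numbers, $F(t\mathbf z)/\sqrt P\to\sqrt{\E\,\ell(tz)}$.
The convergence is uniform on $I$ because $t\mapsto F(t\mathbf z)$ is $|\mathbf z|$-Lipschitz.
Lemma \ref{lem:gordon} and \eqref{eq:width} therefore give $\E\min_{\cW}F(\mathbf S)\ge\delta\sqrt P$ for large $K$ and $N$.
By Jensen's inequality, for every $\beta>0$ and every deterministic probability measure $\pi$ on $\cW$,
\[
\E\log\int e^{-\beta\sum_\mu\ell(S^\mu(W))}\,\pi(dW)\le-\beta\,\E\min_{\cW}F(\mathbf S)^2\le-\beta\delta^2P\,.
\]

Now replace $S^\mu(W)$ by $y^\mu s(x^\mu;W)$, one $\mu$ at a time.
At each step, condition on the other $P-1$ factors and absorb them into $\nu$.
By Lemma \ref{lem:swap}, the step changes the left side by at most $\beta\delta^2/4$ once $K\ge K_0(\beta)$.
One pattern affects the logarithm by at most $\beta M^2$, so its variance is $O(P)$ by the Efron--Stein inequality.
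With $\cL(W)=\sum_\mu\ell(y^\mu s(x^\mu;W))$, we conclude that for $K\ge K_0(\beta)$, w.h.p.
\begin{equation}\label{eq:soft}
\log\int e^{-\beta\cL(W)}\,\pi(dW)\le-\tfrac12\beta\delta^2P\,.
\end{equation}
If $\cW$ has measure zero, then $Z=0$.
Otherwise take $\pi$ uniform on $\cW$.
Solutions have $\cL=0$, so the integral is at least $Z$.
Choosing $\beta>2B/(\alpha\delta^2)$ finishes the proof.
\end{proof}

Part (ii) follows by taking $\pi$ uniform on a net instead; see Appendix \ref{app:net}.

\subsection{Limits of the statement}

Theorem \ref{thm:main} cannot be strengthened to an equality in general, and its overlap assumption cannot be removed.
The following two statements are proved in Appendices \ref{app:strict} and \ref{app:relu}.
The first agrees with the instability of the RS solution reported in \cite{NO}.

\begin{proposition}\label{prop:strict}
Theorem \ref{thm:main} remains true with the numerator $\xi'(1)$ of $\alpha_*(b)$ replaced by
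$\inf_{r>0}\,(\xi(1)+\xi'(1)/r)\log(1+r)$.
This number is strictly less than $\xi'(1)$ unless $g$ is a quadratic polynomial.
\end{proposition}

\begin{proposition}\label{prop:relu}
Let $g(t)=t_+$, and allow arbitrary unit vectors $w_k$.
For every $\alpha>0$,
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\Prob\bigl(\exists W:\ y^\mu s(x^\mu;W)>0\text{ for all }\mu\bigr)=1\,.
\]
\end{proposition}

\section{Comparison with the Replica Calculation}\label{sec:replica}

The splitting \eqref{eq:cov} also shortens the replica calculation.
In this section only, we adopt the replica prescription, as \cite{NO} does.
The passage to \eqref{eq:f} is therefore heuristic.
What follows it consists of exact statements about the function \eqref{eq:f}, which are not theorems about the network.

Take $n$ replicas with $w_k^a\cdot w_k^b=A^{ab}$ and $v_kv_l\,w_k^a\cdot w_l^b=D^{ab}=O(1/K)$ for $k\ne l$.
Put $\Gamma=A+(K-1)D$, which is the Gram matrix of the vectors $\bar w^a$.
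The full Gram determinant is $\det(A-D)^{K-1}\det\Gamma$, so the entropy per weight tends to $\frac12\log\det A$.
By \eqref{eq:cov}, the output covariance tends to $\xi(A^{ab})+a_1^2\Gamma^{ab}$.
Thus $\Gamma$ adds noise and contributes no entropy.

In the 1-RSB ansatz with block size $m$, the matrix $A$ has entries $0\le q_0\le q_1<1$ off the diagonal.
Its eigenvalues are $1-q_1$, $\chi=1-q_1+m(q_1-q_0)$ and $\chi+nq_0$, with multiplicities $n-n/m$, $n/m-1$ and $1$.
The entries of $\Gamma$ are $0\le\Gamma_0\le\Gamma_1\le\Gamma_2$.
In the notation of \cite{NO} they equal $q_0+\bar d_0$, $q_1+\bar d_1$ and $1+\bar c$.
Continuing to $n=0$ and $0<m\le1$ gives
\begin{equation}\label{eq:f}
f=\frac12\Bigl[\frac{q_0}{\chi}+\frac1m\log\frac{\chi}{1-q_1}+\log(1-q_1)\Bigr]
+\frac\alpha m\,\E_0\log\E_1\bigl[\Prob_2(U+V\ge\kappa)^m\bigr]\,.
\end{equation}
Here $U=U_0+U_1+U_2$ and $V=V_0+V_1+V_2$ are sums of independent centered Gaussians.
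Their partial sums have variances $\xi(q_0),\xi(q_1),\xi(1)$ and $a_1^2\Gamma_0,a_1^2\Gamma_1,a_1^2\Gamma_2$, and the subscript $i$ denotes averaging over $(U_i,V_i)$.
Up to a constant, \eqref{eq:f} is the free entropy of \cite{NO} with the conjugate parameters eliminated.
Following the usual convention, we maximize over the one-replica parameter $\Gamma_2$ and minimize over the others.

\paragraph{Division of labor.}
Let $\Psi(t)$ be the last term of \eqref{eq:f} with $V$ replaced by the constant $t$.
By Jensen's inequality for the $m$th power and the logarithm, that term is at least $\E\Psi(V)$, with equality when $\Gamma_0=\Gamma_1=\Gamma_2$.
The law of $V$ depends only on $\Gamma_2$.
Gaussian convolution preserves log-concavity \cite{prekopa}, so $\Psi$ is concave and $\E\Psi(V)\le\Psi(0)$.
Since $\Psi$ is not affine, the inequality is strict unless $V=0$.
The optimum is thus $\Gamma=0$, uniquely so if $a_1\ne0$.
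This is the result $\bar c=-1$, $\bar d_i=-q_i$ of \cite{NO}.

\paragraph{RS and 1-RSB capacities.}
Put $\Gamma=0$ and $H(t)=\Prob(z>t)$.
For $q_0=q_1=q$,
\[
f_{\mathrm{RS}}(q)=\frac12\Bigl[\frac q{1-q}+\log(1-q)\Bigr]+\alpha\,\E\log H\Bigl(\frac{\kappa+\sqrt{\xi(q)}\,z}{\sqrt{\xi(1)-\xi(q)}}\Bigr)\,.
\]
We have $\log H(t)=-t_+^2/2+O(\log(2+|t|))$, and $\xi(1)-\xi(q)\sim\xi'(1)(1-q)$ as $q\to1$.
Hence $(1-q)f_{\mathrm{RS}}(q)\to\frac12(1-\alpha/\aRS)$.
So $\inf_qf_{\mathrm{RS}}$ is finite for $\alpha<\aRS$ and equals $-\infty$ for $\alpha>\aRS$.
The same estimates, with $m=r(1-q_1)$ and $q_1\to1$, give
\[
mf\to\frac12\Bigl[\frac{rq_0}{1+r(1-q_0)}+\log(1+r(1-q_0))\Bigr]
+\alpha\,\E_0\log\E_1\exp\Bigl(-\frac{r(\kappa-U_0-U_1)_+^2}{2\xi'(1)}\Bigr)\,,
\]
where now $\var U_1=\xi(1)-\xi(q_0)$.
The 1-RSB capacity is the infimum of those $\alpha$ for which this limit is negative for some $(r,q_0)$.

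\paragraph{Permutation symmetry.}
Since $\xi(q)=a_2^2q^2+O(q^3)$, Taylor expansion gives, with $u=\kappa/\sqrt{\xi(1)}$,
\[
f_{\mathrm{RS}}(q)-f_{\mathrm{RS}}(0)=\frac{q^2}4\Bigl[1-\frac{2\alpha a_2^2}{\xi(1)}\Bigl(\frac{H'(u)}{H(u)}\Bigr)^2\Bigr]+O(q^3)\,.
\]
As $2a_2^2=\ev{g''}^2$, positivity of the bracket is the condition of \cite{NO} for local stability of the permutation-symmetric point $q=0$.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of results}

For FCMs with overlaps $O(1/K)$, the RS formula \eqref{eq:RS} is a rigorous upper bound on the infinite-width capacity.
The proof needs two computations, the variance \eqref{eq:var} and the expected maximum \eqref{eq:width}.
A central limit theorem and Gordon's inequality connect them to the free entropy.
The overlap assumption is a real restriction, since without it ReLU networks at zero margin have unbounded capacity.

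\subsection{Perspectives}

The exact capacity under the overlap assumption is left open, as is the question of whether the 1-RSB value bounds it.
Lemma \ref{lem:swap} is two-sided, so for bounded continuous losses the limiting free entropy can be studied entirely in the Gaussian model.
It would also be useful to know whether an analogue of Proposition \ref{prop:relu} holds for smooth activations such as erf.

\appendix
\section{Details of the remaining proofs}

\subsection{Absence of solutions: proof of Theorem \ref{thm:main}(ii)}\label{app:net}

Let $d(W,W')=\max\{|\bar w-\bar w'|,\max_k|w_k-w_k'|\}$.
For $0<\eta<1$, put
\[
\Delta=\sup\frac1P\sum_\mu\min\{|s(x^\mu;W)-s(x^\mu;W')|,M\}\,,
\]
where the supremum is over $W,W'\in\cW$ with $d(W,W')\le\eta$.
We show that $\E\Delta$ is small for small $\eta$, uniformly in large $K$ and $N$.
Let $R(w)=\sum_\mu\eps_\mu g(w\cdot x^\mu)$, with independent uniform signs $\eps_\mu$.
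Symmetrize, remove the $1$-Lipschitz map $\min\{|\cdot|,M\}$ by the contraction principle \cite[Chapter 4]{LT}, and maximize over each neuron separately.
This gives
\[
\E\Delta\le\sup\|s(\cdot;W)-s(\cdot;W')\|_{L^2}+\frac{2\sqrt K}{P}\,\E\sup_{|w-w'|\le\eta}\bigl(R(w)-R(w')\bigr)\,.
\]

The squared norm in the first term is $\sum_{j\ge1}a_j^2|T_j|^2$, where $T_j=K^{-1/2}\sum_kv_k(w_k^{\otimes j}-(w_k')^{\otimes j})$.
We have $|T_1|\le\eta$.
The Gram bound gives $|\sum_kw_k\otimes t_k|^2\le\Lambda\sum_k|t_k|^2$ for any tensors $t_k$, and likewise for the $w_k'$.
Hence $|T_j|\le2\sqrt\Lambda$.
For $j\ge2$, telescoping into $j$ terms also gives $|T_j|\le j\eta\sqrt\Lambda$.
Thus $|T_j|^2\le2\Lambda j\eta$ for all $j$, and the first term is at most $\sqrt{2\Lambda\eta\ev{g'^2}}$.

For the second term, the growth condition gives $|g(h)-g(h')|\le C_0(1+|h|+|h'|)|h-h'|$.
So the summands of $R(w)-R(w')$ are independent and centered, with subexponential norm $O(|w-w'|)$.
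By Bernstein's inequality \cite{vershynin}, the maximum of $J\ge2$ increments over distances $O(t)$ has expectation $O(t\sqrt{P\log J}+t\log J)$.
Chain along nets of the sphere of mesh $t=2^{-i}\eta$, $i\ge0$, for which $\log J\le2N\log(3/t)$.
For $P\ge N$ the sum over $i$ is $O(\eta\log(3/\eta)\sqrt{PN})$.
The second term is therefore $O(\eta\log(3/\eta)/\sqrt\alpha)$.

Fix $\eta$ so small that $\E\Delta\le\delta^2/(8M)$.
By bounded differences, $M\Delta<\delta^2/4$ w.h.p.
A maximal $\eta$-separated subset $\mathcal N$ of $(\cW,d)$ has at most $(1+2\sqrt\Lambda/\eta)^{N(K+1)}$ points.
So we can fix $\beta$, independently of $K$, with $\log|\mathcal N|\le\beta\delta^2P/4$.
For $\pi$ uniform on $\mathcal N$, \eqref{eq:soft} gives $\min_{\mathcal N}\cL\ge\delta^2P/4$ w.h.p.
But a solution in $\cW$ would have a neighbor in $\mathcal N$ with $\cL\le MP\Delta<\delta^2P/4$. \qed

\subsection{Strictness of the bound: proof of Proposition \ref{prop:strict}}\label{app:strict}

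The numerator enters the proof only through the bound on $\E\max G$.
We improve that bound by comparing exponential moments, in the spirit of Stojnic's lifting \cite{S24}.
Put $\gamma=\xi'(1)$.
By \eqref{eq:incr}, the field $G(w)+\sqrt{\gamma-\xi(1)}\,z$, with $z$ independent, has the same variance as $\sqrt\gamma\,\zeta\cdot w$ and no smaller covariance.
By Slepian's inequality \cite{vershynin}, its maximum is stochastically dominated by $\sqrt\gamma\,|\zeta|$.
Thus, for $\lambda,r>0$,
\[
\lambda\,\E\max G+\frac{\lambda^2}2(\gamma-\xi(1))\le\log\E e^{\lambda\sqrt\gamma|\zeta|}\le\frac{\lambda^2\gamma(1+r)}{2r}+\frac N2\log(1+r)\,.
\]
The last step uses $\lambda\sqrt\gamma|\zeta|\le\frac{\lambda^2\gamma(1+r)}{2r}+\frac{r|\zeta|^2}{2(1+r)}$.
Optimizing over $\lambda$ gives $(\E\max G)^2\le N(\xi(1)+\gamma/r)\log(1+r)$.
As $r\to0$, the factor multiplying $N$ is $\gamma-\frac r2\sum_{j\ge3}(j-2)a_j^2+O(r^2)$.
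This is less than $\gamma$ for small $r$ unless $a_j=0$ for all $j\ge3$. \qed

\subsection{Unrestricted ReLU networks: proof of Proposition \ref{prop:relu}}\label{app:relu}

We follow Baum's construction with thin slabs \cite{baum}, realized by four ReLUs each as in \cite{BELM}.
To make each slab hold many more than $N$ patterns, we use a second moment argument like that for the $u$-function perceptron \cite{APZ}.

\paragraph{Reduction to slabs.}
Write $x=(x_1,x_2,\tilde x)$ and $r=\max\{|x_1|,|x_2|\}$.
For a unit vector $w\in\R^{N-2}$ and $\eps>0$, normalize the four vectors $(\pm\eps,0,w)$ and $(0,\pm\eps,w)$.
Give the first two the output weight $+1$ and the last two $-1$.
Together they compute a positive multiple of
\[
\max\{|w\cdot\tilde x|,\eps|x_1|\}-\max\{|w\cdot\tilde x|,\eps|x_2|\}\,.
\]
This vanishes outside the \emph{slab} $|w\cdot\tilde x|<\eps r$, and has the sign of $|x_1|-|x_2|$ inside it.
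Exchanging the output weights reverses the sign.
Color each pattern by the sign of $y(|x_1|-|x_2|)$.
It suffices to cover all patterns by at most $K/4$ slabs, each containing only one color, since unused neurons can cancel in pairs.
We cover each color with at most $K/8$ slabs.

\paragraph{Many slabs avoid the other color.}
Fix a color and condition on all $(x_1^\mu,x_2^\mu,y^\mu)$.
Put $\eps=B/K$, with a constant $B$ chosen below and $K$ large.
Let $t_\mu=\eps r_\mu$ and $p_\mu=\Prob(|z|<t_\mu)$.
Let $\Omega$ be the set of $w$ whose slab contains no pattern of the other color, and let $V$ be its normalized volume.

For standard normals $z,z'$ with correlation $q$, the covariance of $\mathbf 1_{|z|<t}$ and $\mathbf 1_{|z'|<t}$ is at most $\min\{t,t^2/\sqrt{1-q^2}\}$.
By the Hermite expansion, its ratio to $q^2$ is nondecreasing in $|q|$.
Comparison with $|q|=1/2$ therefore bounds it by $5q^2\min\{t,t^2/\sqrt{1-q^2}\}$.
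Also $(1-p_\mu)^{-1}=O(e^{t_\mu^2})$, so the law of large numbers gives $\sum_\mu(r_\mu+r_\mu^2)(1-p_\mu)^{-2}=O(P)$ w.h.p., with an absolute constant for $\eps\le1/4$.
On this event, for $w\cdot w'=q$ and an absolute constant $C_1$,
\[
\log\frac{\Prob(w,w'\in\Omega)}{(\E V)^2}\le C_1\alpha BNq^2\min\Bigl\{1,\frac{\eps}{\sqrt{1-q^2}}\Bigr\}\le-\frac{\theta N}2\log(1-q^2),
\qquad\theta=\frac{2C_1\alpha B}{\log(1/\eps)}\,.
\]
For the last inequality, treat $1-q^2\ge\eps$ and $1-q^2<\eps$ separately, and use $\sqrt\eps\le1/\log(1/\eps)$.
Note that $\theta\to0$ as $K\to\infty$.

The overlap of two uniform unit vectors in $\R^{N-2}$ has density proportional to $(1-q^2)^{(N-5)/2}$.
Therefore
\[
\frac{\E V^2}{(\E V)^2}\le(1-\theta)^{-1/2}+o(1),\qquad
\frac{\E\iint_{\Omega^2}(w\cdot w')^2\,dw\,dw'}{(\E V)^2}=O(1/N)\,.
\]
By the Chebyshev and Markov inequalities, with probability $1-O(\theta)-o(1)$ we have $V\ge\E V/2$, and two independent uniform points of $\Omega$ have mean square overlap at most $N^{-1/2}$.
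Then $\Omega$ contains $J=\lfloor K/16\rfloor$ vectors whose mutual overlaps are $o(1)$ as $N\to\infty$.

\paragraph{Covering the chosen color.}
These $J$ vectors can be selected without looking at the $\tilde x^\mu$ of the chosen color.
Each such pattern is then missed by all $J$ slabs independently, with probability $(1-p_\mu)^J+o(1)$ uniformly in $\mu$.
So w.h.p.\ at most $P(\E(1-p_1)^J+o(1))$ patterns are missed, where the expectation is over $r_1$.
As $K\to\infty$, this expectation tends to $\E\exp(-\sqrt{2/\pi}\,Br_1/16)$.
Choose $B$ to make the limit less than $1/(40\alpha)$.
Then at most $NK/40$ patterns of this color remain.

Split them into groups of size at most $N-3$.
Almost surely, each group is orthogonal to a unit vector in $\R^{N-2}$ that is orthogonal to no other pattern.
A sufficiently thin slab then contains exactly that group.
For large $K$ and $N$ this takes at most $K/16$ further slabs.
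Both colors are thus covered with probability $1-O(\theta)-o(1)$, which proves the claim. \qed

\end{document}
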